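# Adaptive Step-sizes That Nearly Attain the Conjugate Gradient Bound on Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive gradient methods of Zhou, Gao and Dai select a step-size by comparing the ratio of two Rayleigh quotients with a threshold. We extend this test to quotients of higher order and analyze it for strictly convex quadratics in exact arithmetic. Let $0<\eta\le 1/2$ and let $\chi$ bound the condition number. With a suitable threshold close to one, $k$ gradient steps from any starting point satisfy the min-max polynomial bound of $(1-\eta)k$ conjugate gradient steps, taken over the actual spectrum with each eigenvalue widened by the relative amount $\eta$. The bound carries a large constant factor, independent of $k$ and of the dimension, whose logarithm is polynomial in $\ln\chi$ and $1/\eta$. One of the resulting methods is monotone, and another needs only the vector operations of the Barzilai-Borwein method. With a prescribed sequence of thresholds, the monotone method needs no spectral information and converges R-superlinearly in every dimension from every starting point.

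**Keywords:** linear system; gradient method; adaptive step-size; conjugate gradient method; clustered eigenvalues; superlinear convergence; Leja points.

## 1 Introduction

Let $A\in R^{n\times n}$ be symmetric positive definite and let $b\in R^n$. This paper concerns the problem

$$\min f(x)=\tfrac12x^tAx-b^tx \tag{1}$$

and the gradient methods

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=Ax_k-b. \tag{2}$$

We write $\Lambda$ for the set of eigenvalues $\lambda_1\le\dots\le\lambda_n$, and $\chi\ge2$ for an upper bound on $\lambda_n/\lambda_1$. The norm $\|\cdot\|$ is Euclidean, and all constants implied by $O(\cdot)$ are absolute. If a gradient vanishes, the method stops and all later gradients are taken to be zero.

The steepest descent (SD) and minimal gradient (MG) methods use the step-sizes

$$\alpha_k^{SD}=\frac{g_k^tg_k}{g_k^tAg_k},\qquad \alpha_k^{MG}=\frac{g_k^tAg_k}{g_k^tA^2g_k}. \tag{3}$$

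The Barzilai-Borwein (BB) method [2] applies either of them one iteration late. Zhou, Gao and Dai [23] proposed to let the ratio of the two numbers decide which step is taken. Their adaptive steepest descent (ASD) and adaptive Barzilai-Borwein (ABB) methods are

$$\alpha_k^{ASD}=\begin{cases}\alpha_k^{MG},&\text{if }\alpha_k^{MG}/\alpha_k^{SD}>\kappa;\\ \alpha_k^{SD}-\delta\alpha_k^{MG},&\text{otherwise,}\end{cases} \tag{4}$$

$$\alpha_k^{ABB}=\begin{cases}\alpha_{k-1}^{MG},&\text{if }\alpha_{k-1}^{MG}/\alpha_{k-1}^{SD}<\kappa;\\ \alpha_{k-1}^{SD},&\text{otherwise,}\end{cases} \tag{5}$$

with $\kappa,\delta\in(0,1)$. The design rests on a heuristic: if the eigenvalues form two clusters and the gradient is often brought near an eigenvector, then a gradient method should show superlinear behavior even in high dimension. The experiments in [23] found the methods competitive with the conjugate gradient (CG) method, but the theory there gives only linear convergence.

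The strength of CG is that it adapts to the whole spectrum. For a compact set $S\subset\mathbb C$ and $j\ge0$, define

$$M_j(S)=\min\Big\{\max_{z\in S}|q(z)|:\ q\text{ a polynomial},\ \deg q\le j,\ q(0)=1\Big\}. \tag{6}$$

Then $j$ steps of CG multiply the $A$-norm of the error by at most $M_j(\Lambda)$, and for each $j$ some starting point attains this value [12]. This one bound contains the $O(\sqrt\chi)$ complexity, the effect of clusters and outliers, and superlinear convergence. We ask whether an adaptive step-size rule can have a bound of the same kind.

Several parts of the CG behavior have been reproduced before. Chebyshev step-sizes give the $O(\sqrt\chi)$ complexity when an interval containing $\Lambda$ is known [22], and the interval can be estimated during the iteration [3, 10, 18]. Reciprocals of Leja points are asymptotically optimal for a more general set that is given in advance [20]. The methods of [11, 16] exploit gaps in the spectrum; they use prior information on the clusters, and their optimal versions use momentum.

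Less is known for step-sizes given by Rayleigh quotients. The worst-case asymptotic rate of the BB method is that of SD [21], and its superlinear convergence fails on an open set of problems for every $n\ge4$ [17]. Cyclic steepest descent converges superlinearly from almost every starting point if the cycle is long enough for the number of distinct eigenvalues [14]; see also [15]. Approximate eigenvectors are used as a practical device in [4, 5].

In this paper we keep the ratio test of [23] and change what happens when it fails: the same test is applied to Rayleigh quotients of higher order until one pair passes. For $0<\eta\le1/2$, let

$$F_\eta=\bigcup_{\lambda\in\Lambda}[(1-\eta)\lambda,(1+\eta)\lambda]. \tag{7}$$

With a threshold that depends only on $\eta$ and $\ln\chi$, we prove that the resulting extensions of ASD and ABB satisfy

$$\|g_k\|\le C\,M_{(1-\eta)k}(F_\eta)\,\|g_0\|,\qquad \ln C=O\big(\eta^{-6}\ln^5(\chi/\eta)\big), \tag{8}$$

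in exact arithmetic, for every $A$, every starting point and every $k$. The methods are deterministic and use neither momentum nor a precomputed polynomial. As far as we know, no bound of this type has been available for Rayleigh-quotient step-sizes. It follows from a general theorem on steps that pass the ratio test, which also allows retards.

Section 2 derives the methods. Section 3 proves (8) and treats a version without parameters. Section 4 evaluates the bounds for two kinds of spectra, and Section 5 discusses their limitations.

## 2 Derivation of the new methods

We may assume that $A$ is diagonal, and we write $g(i)$ for the $i$-th component of $g$. We first show that raising the threshold in (4) or (5) is not enough, even for two eigenvalues. The ABB example below is the MG zigzag of [23, Theorem 2.3].

**Theorem 2.1** *Let $\kappa\in[1/2,1)$, $\delta\in(0,1)$ and $A=\mathrm{diag}(\lambda,1)$. For all sufficiently small $\lambda>0$, the ASD method, and the ABB method with $\alpha_0=\alpha_0^{MG}$, each have a starting point with $g_0\ne0$ for which*

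$$\|g_k\|=\Big(\frac{1-\lambda}{1+\lambda}\Big)^k\|g_0\|\quad\text{for all }k\ge0.$$

**Proof:** The step-size $\bar\alpha=2/(1+\lambda)$ multiplies the two components of the gradient by $\pm(1-\lambda)/(1+\lambda)$, so it leaves the quotients (3) unchanged. It therefore suffices to find $g_0$ for which the rule returns $\bar\alpha$.

For ABB, take $g_0=(1,\sqrt\lambda)^t$. Then $\alpha_0^{MG}=\bar\alpha$ and $\alpha_0^{MG}/\alpha_0^{SD}=4\lambda/(1+\lambda)^2<\kappa$.

For ASD, take $g_0=(1,\sqrt s)^t$ with $s$ near $1/(1+\delta)$. As $\lambda\to0$, we have uniformly in $s$

$$\frac{\alpha_0^{MG}}{\alpha_0^{SD}}\to\frac s{1+s}<\frac12,\qquad \alpha_0^{SD}-\delta\alpha_0^{MG}-\bar\alpha\to\frac1s-1-\delta.$$

The last expression changes sign at $s=1/(1+\delta)$, and the intermediate value theorem gives the required $s$. □

In both examples, $1/\bar\alpha$ lies in the middle of a gap in the spectrum. The ratio test detects the difficulty, but neither rule has a better step to offer. We look for one among the quotients

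$$\alpha_k^{(\rho)}=\frac{g_k^tA^{\rho-1}g_k}{g_k^tA^\rho g_k},\qquad\rho=1,2,\dots, \tag{9}$$

used in the gradient methods with retards of Friedlander *et al.* [9]. The first two are $\alpha_k^{SD}$ and $\alpha_k^{MG}$. We say that $g_k$ *passes the test of order $\rho$* if

$$\alpha_k^{(\rho+1)}/\alpha_k^{(\rho)}>\kappa. \tag{10}$$

**Lemma 2.2** *Every nonzero gradient passes a test of order at most*

$$p_\kappa=1+\Big\lfloor\frac{\ln\chi}{1-\kappa}\Big\rfloor. \tag{11}$$

**Proof:** The quotients (9) lie in $[1/\lambda_n,1/\lambda_1]$, and by the Cauchy inequality they do not increase with $\rho$. If the orders $1,\dots,p$ all fail, then

$$1/\chi\le\alpha_k^{(p+1)}/\alpha_k^{(1)}\le\kappa^p\le e^{-p(1-\kappa)}.$$

Hence $p<p_\kappa$. □

This leads to the *extended ASD (EASD) method*

$$\alpha_k=\alpha_k^{(\rho+1)},\quad\text{where }\rho\text{ is the least order at which }g_k\text{ passes.} \tag{12}$$

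For $\rho=1$ this is the first branch of (4). Since $0<\alpha_k\le\alpha_k^{MG}\le\alpha_k^{SD}$, both $f(x_k)$ and $\|g_k\|$ decrease. If $g_k,Ag_k,\dots,A^sg_k$ are stored, all but the last can be updated by $A^jg_{k+1}=A^jg_k-\alpha_kA^{j+1}g_k$. Thus $k$ iterations need $k+O(p_\kappa)$ products with $A$, together with $O(p_\kappa)$ stored vectors and $O(p_\kappa)$ vector operations per iteration.

Retards remove the extra vector work. Put $c_l(i)=g_i^tA^lg_i$. From $g_{i+1}=(I-\alpha_iA)g_i$ we obtain

$$\alpha_ic_1(i)=c_0(i)-g_i^tg_{i+1},\qquad \alpha_i^2c_{l+2}(i)=c_l(i+1)-c_l(i)+2\alpha_ic_{l+1}(i). \tag{13}$$

Recovering higher moments from past iterations is a known device [7, 8]. By induction on $j$, once $g_k$ has been computed, (13) gives $c_l(k-j)$ for all $l\le2j$. So the tests of order $\rho\le2j-1$ are available for $g_{k-j}$. The *extended ABB (EABB) method* starts with $\alpha_0^{SD}$ and then takes

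$$\alpha_k=\alpha_{k-j}^{(\rho)}, \tag{14}$$

where $j\in\{1,\dots,k\}$ is the least retard for which $g_{k-j}$ passes an available test, and $\rho$ is the least order at which it passes. If there is no such $j$, we take $\alpha_k=\alpha_{k-1}^{SD}$. The case $j=\rho=1$ is the second branch of (5).

By Lemma 2.2, for $k\ge p_\kappa$ the step (14) exists and has $j,\rho\le p_\kappa$. An iteration costs one product with $A$, two inner products and $O(p_\kappa^2)$ scalar operations, besides the usual vector updates.

The analysis will use only the following property of these methods.

**Definition.** Fix $\kappa$ and integers $p\ge1$, $m\ge0$. Step $k$ is *tested* if, for some $\nu\in\{\max(0,k-m),\dots,k\}$ and some $\rho\le p$, the gradient $g_\nu$ passes the test of order $\rho$ and

$$\alpha_\nu^{(\rho+1)}\le\alpha_k\le\alpha_\nu^{(\rho)}.$$

For a tested step we fix one such $\nu$ and call it $\nu(k)$. We also write $\beta_k=1/\alpha_k\in[\lambda_1,\lambda_n]$.

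**Lemma 2.3** *Let $0<r\le1/4$ and $\kappa\ge1-(r/100)^2$. If step $k$ is tested and $\nu=\nu(k)$, then*

$$\sum_{i:\ |\lambda_i-\beta_k|\le r\beta_k/50}g_\nu(i)^2\ \ge\ \tfrac12\chi^{1-p}\|g_\nu\|^2. \tag{15}$$

**Proof:** The SD and MG step-sizes of $u=A^{(\rho-1)/2}g_\nu$ are $\alpha_\nu^{(\rho)}$ and $\alpha_\nu^{(\rho+1)}$. Let $\tau>\kappa$ be the ratio in (10). The convex function $\alpha\mapsto\|u-\alpha Au\|^2/\|u\|^2$ equals $1/\tau-1$ at the first step-size and $1-\tau$ at the second. Hence

$$\sum_i(1-\lambda_i/\beta_k)^2u(i)^2\le(1/\kappa-1)\|u\|^2\le\tfrac12(r/50)^2\|u\|^2.$$

The indices in (15) therefore carry at least half of $\|u\|^2$. Since $u(i)^2=\lambda_i^{\rho-1}g_\nu(i)^2$ and $\rho\le p$, (15) follows. □

Thus a tested step puts a zero of the residual polynomial near a place where a recent gradient is not too small. This resembles the construction of Leja points, in which each new zero is placed at a maximum of the current polynomial. Here, however, the zeros are inexact, they may arrive late, and the polynomial is weighted by the unknown components of $g_0$.

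## 3 Convergence rate analyses

We first work with the discs

$$D_r=\bigcup_{\lambda\in\Lambda}\{z\in\mathbb C:\ |z-\lambda|\le r\lambda\}.$$

**Theorem 3.1** *Let $0<r\le1/4$ and $\kappa\ge1-(r/100)^2$. Consider any gradient method (2) for problem (1). Suppose that $N$ of its first $K$ steps are tested, with orders at most $p$ and retards at most $m$. Define*

$$P(z)=\prod_{k<K\text{ tested}}(1-\alpha_kz),\qquad \Gamma=\prod_{k<K\text{ not tested}}\|I-\alpha_kA\|.$$

*There is a constant $C=C(p,m,\chi,r)$, with $\ln C=O\big((p+m)\ln^2(\chi/r)\big)$, such that*

$$\|g_K\|\le C\,\Gamma\,|P(z)|\,\|g_0\|\quad\text{for every }z\in\partial D_r. \tag{16}$$

*The zeros of $P$ lie in the interior of $D_r$, and*

$$\|g_K\|\le C\,\Gamma\,M_N(D_r)\,\|g_0\|. \tag{17}$$

The proof goes backward in time and compares eigenvalues that approach $\mathrm{Re}\,z$ from the two sides. This idea is adapted from the estimate of Andrievskii and Nazarov [1] for Lebesgue constants of real Leja points.

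**Proof:** We may assume $g_K\ne0$. Fix $z\in\partial D_r$ and put $a=\mathrm{Re}\,z$ and $d=ra/50$. Note that $\frac34\lambda_1\le a\le\frac54\lambda_n$.

*Step 1: classes of steps.* Let step $k$ be tested. By Lemma 2.3, some eigenvalue $\lambda$ satisfies $|\lambda-\beta_k|\le r\beta_k/50$, and hence $|\lambda-\beta_k|\le r\lambda/40$. So $\beta_k$ is interior to $D_r$. Since $|z-\lambda|\ge r\lambda$, we have $a\le(1+1/r)|z-\lambda|$, which gives $|z-\lambda|\ge40d$. Therefore

$$|z-\beta_k|\ge\tfrac{39}{40}|z-\lambda|\ge39d. \tag{18}$$

We divide the tested steps $k<K$ into classes. The *central class* consists of those with $|\beta_k-a|<10d$. The others are grouped by the sign of $\beta_k-a$ and by the integer $l\ge0$ for which

$$10d\,(1.1)^l\le|\beta_k-a|<10d\,(1.1)^{l+1}.$$

The number of nonempty classes is at most an integer $R=O(\ln(\chi/r))$ that does not depend on $z$. For each nonempty class $B$, let $k_B$ be its last step and put $t_B=\nu(k_B)<K$.

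*Step 2: witnesses.* Let $\mathcal T$ consist of $0$, $K$ and all the times $t_B$. Define

$$w(i)=\sum_{t\in\mathcal T}\frac{g_t(i)^2}{\|g_t\|^2},$$

and ignore the indices with $w(i)=0$. Then $\sum_iw(i)\le R+2$. This normalization is what keeps the dimension out of the constant.

Put $\zeta_k=|1-\alpha_kz|$ if step $k$ is tested, and $\zeta_k=\|I-\alpha_kA\|$ otherwise. These numbers are positive. With $Z_t=\prod_{k<t}\zeta_k$, define

$$H_t=\frac{\|g_t\|}{Z_t},\qquad h_t(i)=\frac{|g_t(i)|}{\sqrt{w(i)}\,Z_t}.$$

Inequality (16) reads $H_K\le CH_0$. By the definition of $w$,

$$h_t(i)\le H_t\quad\text{for all }t\in\mathcal T\text{ and all }i. \tag{19}$$

Let $\gamma=\sqrt{2(R+2)\chi^{p-1}}$. Comparing (15) with $\sum_iw(i)\le R+2$, we find for each class $B$ an index $i_B$ such that

$$|\lambda_{i_B}-\beta_{k_B}|\le r\beta_{k_B}/50,\qquad h_{t_B}(i_B)\ge H_{t_B}/\gamma. \tag{20}$$

In the same way, some index $i_*$ has $h_K(i_*)\ge H_K/\gamma$.

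We call $i_B$ a *witness* with time $t_B$, and $i_*$ a witness with time $K$. Witnesses of different origin are regarded as different even if their indices agree. A witness $i$ has *sign* $+1$ if $\lambda_i\ge a$, and $-1$ otherwise. Let $\sigma_B$ be the sign of $i_B$.

*Step 3: the effect of one step.* We claim that for every $k\in B$ there is a number $s_k$ of sign $\sigma_B$ such that

$$\frac{|y-\beta_k|}{|z-\beta_k|}\le e^{-s_k(y-a)}\quad\text{for all real }y\text{ with }\sigma_B(y-\lambda_{i_B})\le0. \tag{21}$$

By (20) and $r\le1/4$, we have $|\lambda_{i_B}-\beta_{k_B}|\le d+|\beta_{k_B}-a|/200$.

Suppose first that $B$ is not central. Then this error is at most $0.105\,|\beta_{k_B}-a|$. So $\lambda_{i_B}$ and $\beta_k$ lie on the same side of $a$, and

$$\frac{\lambda_{i_B}-a}{\beta_k-a}\le1.105\cdot1.1<\frac54.$$

Take $s_k=1/(\beta_k-a)$, so that $\xi=s_k(y-a)\le5/4$. The left side of (21) is at most $|y-\beta_k|/|a-\beta_k|=|1-\xi|$. Finally, $|1-\xi|\le e^{-\xi}$ for $\xi\le5/4$, because $e^{-5/4}>1/4$.

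Suppose next that $B$ is central. Then $|\lambda_{i_B}-a|\le12d$. Take $s_k=\sigma_B/(39d)$, so that $\xi=s_k(y-a)\le12/39$. By (18), the left side of (21) is at most

$$|\xi|+\tfrac{10}{39}\le1-\xi\le e^{-\xi}.$$

This proves (21).

*Step 4: backward induction.* Call a witness *active at time $t$* if its time is at least $t$ and its eigenvalue is nearest to $a$ among the witnesses of the same sign with time at least $t$. Ties are allowed. At every time $t\le K$ there is an active witness. The definition gives the following property.

(A) If $i$ is active at time $t$, and $j$ is any witness with sign $\sigma$ and time at least $t$, then $\sigma(\lambda_i-\lambda_j)\le0$.

Call a step $k\in B$ *ordinary* if $k<t_B$, and *exceptional* otherwise. Each class contains at most $m+1$ exceptional steps. Put $\Theta=2\chi/r$. For a tested step we have $h_{k+1}(i)=h_k(i)|\lambda_i-\beta_k|/|z-\beta_k|$. Hence every witness $i$ that is active at time $k+1$ satisfies

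$$h_{k+1}(i)\le h_k(i)\cdot\begin{cases}e^{-s_k(\lambda_i-a)},&\text{if }k\text{ is ordinary};\\ \Theta,&\text{if }k\text{ is exceptional};\\ 1,&\text{if }k\text{ is not tested.}\end{cases} \tag{22}$$

The first case follows from (A) and (21). The second follows from (18), since $|\lambda_i-\beta_k|\le\lambda_n$ and $39d\ge r\lambda_1/2$. The third follows from the definition of $\zeta_k$.

Let $S_t$ be the sum of $s_k$ over the ordinary steps $k\ge t$. If $S_t\ne0$, one of these $s_k$ has the sign of $S_t$. The witness of its class has the same sign and has time at least $k+1\ge t+1$. This gives a second property.

(B) If $S_t\ne0$, then at each of the times $t$ and $t+1$ some active witness has the sign of $S_t$.

Let $C_t=\gamma^{u_t}\Theta^{v_t}$, where $u_t$ counts the witnesses with time at least $t$ and $v_t$ counts the exceptional steps $k\ge t$. We prove, for $t=K,K-1,\dots,0$, that

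$$C_t\,h_t(i)\ge H_K\,e^{S_t(\lambda_i-a)}\quad\text{for every }i\text{ active at time }t. \tag{23}$$

At $t=K$ the only active witness is $i_*$, and (23) is its defining property. Suppose that (23) holds at time $t+1$. By (22), every $i$ active at time $t+1$ satisfies

$$C'h_t(i)\ge H_K\,e^{S_t(\lambda_i-a)},\qquad C'=\gamma^{u_{t+1}}\Theta^{v_t}\le C_t.$$

It remains to treat a witness $j$ that is active at time $t$ but not at time $t+1$. Its time is exactly $t$, so $t\in\mathcal T$ and $C_t\ge\gamma C'$. Choose $i$ active at time $t+1$; if $S_t\ne0$, use (B) to choose it with the sign of $S_t$. Property (A), applied to the active witness $j$, gives $S_t\lambda_j\le S_t\lambda_i$. By (20) and (19), $\gamma h_t(j)\ge H_t\ge h_t(i)$. Therefore

$$C_th_t(j)\ge C'h_t(i)\ge H_Ke^{S_t(\lambda_i-a)}\ge H_Ke^{S_t(\lambda_j-a)},$$

which completes the induction.

By (B), some witness $i$ active at time $0$ has $S_0(\lambda_i-a)\ge0$. Then (23) and (19) give $H_K\le C_0H_0$. This proves (16) with

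$$C=\gamma^{R+1}\Theta^{R(m+1)},$$

and $\ln C$ has the stated order.

*Step 5: comparison with other polynomials.* Let $\deg q\le N$ and $q(0)=1$. The function $q/P$ is holomorphic outside the interior of $D_r$, including at infinity, and it equals $1$ at the point $0\notin D_r$. By the maximum modulus principle, $|P(z)|\le|q(z)|$ for some $z\in\partial D_r$. Using this $z$ in (16) proves (17). □

We next replace the discs by the real intervals $F_\eta$. We use some standard facts from potential theory [19]. Let $G$ be the Green function of $\mathbb C\setminus F_\eta$ with pole at infinity. It is continuous on $\mathbb C$, vanishes on $F_\eta$, and is positive and harmonic elsewhere. Moreover, $G(z)-\ln|z|$ is bounded near infinity, and $G$ decreases if the set is enlarged. The Bernstein-Walsh inequality $|q(0)|\le e^{G(0)\deg q}\max_{F_\eta}|q|$ gives

$$e^{-jG(0)}\le M_j(F_\eta)\quad\text{for all }j\ge0. \tag{24}$$

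For the rest of this section we fix $0<\eta\le1/2$ and set

$$r=\frac{\eta^3}{2000\ln\chi},\qquad \kappa=1-(r/100)^2. \tag{25}$$

**Lemma 3.2** *If $P$ has degree $N$, $P(0)=1$, and all its zeros lie in the interior of $D_r$, then*

$$\min_{\partial D_r}|P|\le e^{-(1-\eta)NG(0)}.$$

**Proof:** We construct a bounded harmonic function $W$ on $\mathbb C\setminus F_\eta$ that dominates $G$ on $D_r$ and is small at the origin.

Let $\mu_1=\lambda_n$, and let $\mu_{j+1}$ be the largest eigenvalue below $(1-\eta/10)\mu_j$, as long as there is one. This produces $J\le1+10\eta^{-1}\ln\chi\le11\eta^{-1}\ln\chi$ points. Put $\ell_j=\eta\mu_j$, so that $[\mu_j-\ell_j,\mu_j+\ell_j]\subset F_\eta$. Write $y=|\mathrm{Im}\,z|$. Since $r\le\eta/10$, every $z\in D_r$ satisfies

$$|z-\mu_j|\le\ell_j/5\quad\text{and}\quad y\le r\ell_j/\eta\quad\text{for some }j. \tag{26}$$

For nonreal $z$, the Poisson formula in a half-plane gives

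$$G(z)=\frac y\pi\int_{\mathbb R\setminus F_\eta}\frac{G(t)}{|t-z|^2}\,dt.$$

If $|z-\mu_j|\le\ell_j/2$ and $t\in\mathbb R\setminus F_\eta$, then $|t-z|/|t-\mu_j|\in[1/2,3/2]$. Hence, with $\gamma_j=\frac1\pi\int_{\mathbb R\setminus F_\eta}G(t)(t-\mu_j)^{-2}dt$,

$$\tfrac49\gamma_jy\le G(z)\le4\gamma_jy\qquad\text{for }|z-\mu_j|\le\ell_j/2. \tag{27}$$

Let $\omega_j$ be the bounded solution of the Dirichlet problem in $\mathbb C\setminus F_\eta$ for continuous boundary values in $[0,1]$ that equal $1$ where $|t-\mu_j|\le\ell_j/5$ and $0$ where $|t-\mu_j|\ge\ell_j/4$. Then $0\le\omega_j\le1$, and $\omega_j$ is also the Poisson integral of its values on the real axis. A diameter of a disc subtends an angle of at least $\pi/2$ from any point of the disc, so

$$\omega_j(z)\ge1/2\qquad\text{for }|z-\mu_j|\le\ell_j/5. \tag{28}$$

Now let $|z-\mu_j|=\ell_j/2$. Every real $t$ with $\omega_j(t)\ne0$ has $|t-\mu_j|<\ell_j/4$ or $|t-\mu_j|>\ell_j$, and hence $|t-z|\ge\ell_j/4$. Therefore

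$$\omega_j(z)\le\frac y\pi\int_{\mathbb R}\frac{dt}{\max(|t|,\ell_j/4)^2}=\frac{16y}{\pi\ell_j}.$$

By (27), $\gamma_j\ell_j\omega_j\le14G$ on this circle. Both sides vanish on the part of $F_\eta$ outside the circle. The maximum principle then gives

$$\gamma_j\ell_j\,\omega_j(0)\le14\,G(0).$$

Set $W=(8r/\eta)\sum_j\gamma_j\ell_j\omega_j$. By (26)–(28), $G\le W$ on $D_r$, and the same holds trivially on $F_\eta$. By (25),

$$W(0)\le112\,(r/\eta)\,J\,G(0)\le\eta\,G(0).$$

Finally, let $v=\ln|P|-\ln\min_{\partial D_r}|P|$. The maximum modulus principle for $1/P$ shows that $v\ge0$ outside the interior of $D_r$. The function $v-N(G-W)$ is harmonic outside $D_r\cup F_\eta$, bounded near infinity, and nonnegative on the boundary of this region. It is therefore nonnegative at $0$, that is, $v(0)\ge(1-\eta)NG(0)$. □

We can now prove the main result.

**Theorem 3.3** *Consider problem (1). Let $0<\eta\le1/2$, and let $\{x_k\}$ be generated by the EASD or the EABB method with the threshold (25). Then, for every starting point and every $k\ge0$,*

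$$\|g_k\|\le C\,e^{-(1-\eta)kG(0)}\|g_0\|\le C\,M_{(1-\eta)k}(F_\eta)\,\|g_0\|, \tag{29}$$

*where $C$ depends only on $\eta$ and $\chi$, and $\ln C=O\big(\eta^{-6}\ln^5(\chi/\eta)\big)$.*

**Proof:** Put $p=p_\kappa$. By (11) and (25), $p=O(\eta^{-6}\ln^3\chi)$ and $\ln(\chi/r)=O(\ln(\chi/\eta))$.

For EASD every step is tested, with $m=0$. The first inequality follows from (16) and Lemma 3.2, with $K=N=k$ and $\Gamma=1$.

For EABB we take $m=p$. Only the first $p$ steps can fail to be tested, and each of them has $\|I-\alpha_jA\|\le\chi$. Thus $N\ge k-p$ and $\Gamma\le\chi^p$. Since $F_\eta$ contains $[(1-\eta)\lambda_1,(1+\eta)\lambda_1]$, we have $G(0)\le\mathrm{arccosh}(1/\eta)\le\ln(2/\eta)$. So the starting phase costs at most a further factor $(2\chi/\eta)^p$, which is absorbed in $C$.

The second inequality is (24). □

The threshold (25) requires a bound on $\ln\chi$. A slowly increasing threshold removes this requirement. In the limit it also removes the widening of the spectrum.

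**Theorem 3.4** *Let the EASD method use the threshold $\kappa_k=1-(\ln(k+3))^{-4}$ at iteration $k$, and let the starting point be arbitrary.*

(a) *For each $\eta\in(0,1/2]$ there is $k_0=k_0(\eta,\chi)$, with $\ln k_0=O(\eta^{-3/2}\sqrt{\ln\chi})$, such that for all $k\ge k_0$ and $j\ge1$,*

$$\|g_k\|\le C_k\,M_j(F_\eta)^{(1-\eta)(k-k_0)/j}\,\|g_0\|,\qquad \ln C_k=O\big(\ln^4(k+3)\ln^3(\chi/\eta)\big). \tag{30}$$

(b) *The method converges R-superlinearly for every problem (1), that is, $\|g_k\|^{1/k}\to0$.*

(c) *If instead $A$ is a bounded self-adjoint operator on a Hilbert space with spectrum $\Lambda\subset(0,\infty)$, then*

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\inf_{j\ge1}M_j(\Lambda)^{1/j}. \tag{31}$$

The right side of (31) is the asymptotic convergence factor associated with CG on $\Lambda$ [6].

**Proof:** Take $r$ and $\kappa$ from (25) and put $k_0=\lceil e^{10/\sqrt r}\rceil$. Then $\kappa_i\ge\kappa$ for $i\ge k_0$. By Lemma 2.2, the steps $k_0,\dots,k-1$ are tested for the threshold $\kappa$, with $m=0$ and orders at most $1+\ln\chi\,\ln^4(k+3)$. Apply (16) and Lemma 3.2 to the iteration started at $x_{k_0}$. Together with (24) and $\|g_{k_0}\|\le\|g_0\|$, this gives (30).

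Take $k$-th roots in (30) and let $k\to\infty$. We get

$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le M_j(F_\eta)^{(1-\eta)/j}.$$

For fixed $j$, we have $M_j(F_\eta)\to M_j(\Lambda)$ as $\eta\to0$, by continuity of an optimal polynomial for $\Lambda$. Hence (31) holds for matrices. Since $M_n(\Lambda)=0$, this proves (b).

For (c), fix $k$. Lemma 2.2 holds for operators with the same proof. So the first $k$ step-sizes and $\|g_k\|$ are determined by finitely many moments of the spectral measure of $g_0$. By Carathéodory's theorem, a positive measure supported on finitely many points of the compact set $\Lambda$ has the same moments. This measure defines a diagonal matrix problem with the same $\|g_0\|$ and $\|g_k\|$ and with spectrum in $\Lambda$. The constants in (30) do not depend on the dimension, so (30) holds for the operator too. The same limits give (31). □

## 4 Examples

We now estimate the number of iterations needed to reach $\|g_k\|\le\theta\|g_0\|$, where $0<\theta<1$. The estimates hold for both methods, in every dimension and from every starting point.

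**Example 1 (No structure in the spectrum).** The set $F_\eta$ lies in an interval whose endpoints have ratio $\chi'=\chi(1+\eta)/(1-\eta)$. Hence

$$G(0)\ge\ln\frac{\sqrt{\chi'}+1}{\sqrt{\chi'}-1}\ge\frac2{\sqrt{\chi'}}.$$

By Theorem 3.3, with the threshold (25), it suffices to take

$$k=\big(\tfrac12+O(\eta)\big)\sqrt\chi\,\Big(\ln\frac1\theta+O\big(\eta^{-6}\ln^5(\chi/\eta)\big)\Big).$$

The coefficient of $\ln(1/\theta)$ is that of the classical CG estimate, up to the factor $1+O(\eta)$.

**Example 2 (Two clusters).** This is the situation that motivated [23]. Let

$$\Lambda\subset[\lambda_1,\chi_1\lambda_1]\cup[\lambda_n/\chi_2,\lambda_n],\qquad 1\le\chi_1,\chi_2\le\lambda_n/\lambda_1.$$

First take the absolute threshold $\kappa=1-400^{-2}$, which corresponds to $r=1/4$ in Theorem 3.1. If $\lambda\le c$ and $|z-\lambda|\le\lambda/4$, then $|1-z/c|\le1-3\lambda/(4c)$. Consider

$$q(z)=\Big(1-\frac z{\chi_1\lambda_1}\Big)\Big(1-\frac z{\lambda_n}\Big)^s,\qquad s=\lceil2\chi_2\ln(8\chi)\rceil.$$

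On the discs around the lower cluster, $|q|\le1-3/(4\chi_1)$. On those around the upper cluster, $|q|\le2\chi e^{-3s/(4\chi_2)}\le1/4$. We use powers of $q$ in (17) and note that $p_\kappa=O(\ln\chi)$. It follows that

$$O\Big(\chi_1\chi_2\ln\chi\,\big(\ln\tfrac1\theta+\ln^3\chi\big)\Big)$$

iterations suffice. Thus, for clusters of bounded relative width, a rule that knows nothing about the matrix has complexity polylogarithmic in the condition number. By Theorem 2.1, the original rules with the same threshold can need a number of iterations proportional to the condition number.

With the threshold (25) for $\eta=1/2$, the dependence on the widths improves too. Let $q_i$ be the Chebyshev polynomial for the $i$-th widened interval, normalized by $q_i(0)=1$. Choose its degree $d_i=O(\sqrt{\chi_i})$ so that $|q_i|\le1/2$ on that interval. On $[0,3\lambda_n/2]$ we have $|q_1|\le(3\chi)^{d_1}$ and $|q_2|\le1$. So $|q_1q_2^s|\le1/2$ on $F_{1/2}$ for $s=1+\lceil d_1\log_2(3\chi)\rceil$. By (24) and (29),

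$$O\Big(\sqrt{\chi_1\chi_2}\,\ln\chi\,\big(\ln\tfrac1\theta+\ln^5\chi\big)\Big)$$

iterations suffice. The square roots are those of CG and of the accelerated method in [16], but no momentum is used here.

## 5 Concluding remarks and discussions

We have shown that the ratio test of Zhou, Gao and Dai, with a threshold close enough to one, is sufficient for convergence of conjugate gradient type on quadratics. What matters is that the steps pass the test. The particular orders and retards, as long as they are bounded, affect only the constant in Theorem 3.1. For the extended methods this confirms both expectations of [23]: clusters are exploited uniformly in the dimension, and with increasing thresholds the EASD method converges superlinearly.

The results are theoretical, and we report no numerical experiments. The thresholds are very close to one, and the constants, which we have not optimized, are far too large to predict practical iteration counts. Exact arithmetic is assumed throughout, and the recurrence (13) should be expected to be unstable at high orders. The finite-$k$ comparison is with the worst case of CG on the widened spectrum, not with the CG run from the same starting point. Widened spectra also occur in Greenbaum's analysis of CG in finite precision [13], though the intervals there are much smaller.

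Two questions remain open. The first is whether (8) can hold with a constant that is polynomial in $\chi$ for fixed $\eta$. The second is whether the original ASD and ABB methods, despite the slow orbits of Theorem 2.1, satisfy a bound of this kind for most starting points.
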